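# Wasserstein testing of every finite order under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax separation, up to constant factors, for testing densities on $\mathbb R^d$ in the Wasserstein distance $W_p$, for every $1\le p<\infty$. The potentials have two-sided Hessian bounds and known smoothness $\alpha\ge2$, and the observations carry Gaussian noise of bounded, possibly singular covariance. The case $p=2$ is due to Schubr. The rate changes character at $p=\max\{2,(4\alpha+d)/(2\alpha+2)\}$. Above this order the hardest noiseless alternatives lie in a thin shell in the tails, and the direct radius is $n^{-1/p}$ times explicit powers of $\log n$ and $\log\log n$. When two samples share their noise covariance, one test attains all these rates without knowing $p$ or the covariance. With arbitrary sample sizes and different known covariances, the separation is the larger of the two individual rates.

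## 1 Introduction

Schubr [1] obtained the separation rates in $W_2$ for smooth strongly log-concave laws observed with Gaussian noise. His tests estimate a squared Hilbert norm of transport fields, a method tied to the quadratic cost. We solve the same testing problems, over the same class, in every $W_p$ with $p<\infty$. The rates in Theorems 2.1, 3.1, 4.1 and 7.1 of [1] are the case $p=2$ of our results.

The quadratic case turns out to be exceptional. For $p<2$ its logarithmic factors disappear in dimensions two and three, and in dimension four the exponent of the logarithm falls from $3/4$ to $1/4$. For large $p$ the exponent of $n$ in the direct radius no longer depends on smoothness or dimension. The main new tool is a transport bound in which every normalized local coefficient of $f-g$ may be truncated at one (Proposition 2.3). Because of it, statistics of degrees two and four suffice for all $p$.

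Section 2 treats goodness of fit and two samples with shared noise. Section 3 treats unequal sizes and covariances. We do not extend the results of [1] on confidence sets, calibration or unknown smoothness.

## 2 Testing in $W_p$ with shared Gaussian noise

We first bound $W_p$ by local polynomial coefficients and build a test for noiseless samples. A deterministic argument then shows that the same test, applied directly to contaminated data, is optimal for the latent laws. The lower bounds use dense and sparse mixtures.

### 2.1 The testing problem

Fix $d\ge1$ and $\alpha\ge2$, and put $k=\lfloor\alpha\rfloor$. The class $\mathcal F_\alpha$ consists of the probability densities $f=e^{-V}$ on $\mathbb R^d$ with $V\in C^k$ and $mI\preceq D^2V\preceq MI$, where $0<m<M$ are fixed. The sup norms of $D^3V,\dots,D^kV$ have fixed positive bounds, as does the $(\alpha-k)$-Hölder seminorm of $D^kV$ when $\alpha>k$. A member is *interior* if it satisfies all these bounds with positive slack.

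Write $\gamma_\Sigma=N(0,\Sigma)$, where $\Sigma\succeq0$ and $s=\|\Sigma\|_{\rm op}\le\Lambda$. In the *two-sample problem* we observe $n$ independent draws from each of $f*\gamma_\Sigma$ and $g*\gamma_\Sigma$, with $f,g\in\mathcal F_\alpha$ unknown. The risk at separation $r$ is the largest rejection probability over $f=g$ plus the largest acceptance probability over $W_p(f,g)\ge r$. In the *goodness-of-fit problem*, $g$ and $\Sigma$ are known and only the first sample is observed. Tests may be randomized.

Put
$$
a=\log n,\qquad \bar a=1+(d-1)\log a,\qquad p_*=\frac{4\alpha+d}{2\alpha+2},\qquad \kappa=p(\alpha+1)-2\alpha .
$$
Then $p_*>2$ exactly when $d>4$, and $\kappa-d/2=(\alpha+1)(p-p_*)$. The direct radius is
$$
A_{n,p}=\begin{cases}
n^{-1/2}, & d\le3,\ p<2,\ \text{ or }\ d=1,\ p=2,\\
(\log a)^{1/4}\,n^{-1/2}, & d=2,\ p=2,\\
a^{1/4}\,n^{-1/2}, & d=3,\ p=2,\ \text{ or }\ d=4,\ p<2,\\
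n^{-1/p_*}, & d>4,\ p<p_*,\\
a^{(d+2)/(4p)}\,n^{-1/p}, & d\ge4,\ p=p_*,\\
(a^{d-1-\kappa}\,\bar a)^{1/(2p)}\,n^{-1/p}, & p>\max(2,p_*).
\end{cases}
$$
The full radius is
$$
r_p(n,s)=A_{n,p}+\Big(\frac{s}{\log(2+ns^{\alpha+d/4})}\Big)^{(\alpha+1)/2}.
$$

**Theorem 2.1.** *Fix the class $\mathcal F_\alpha$, the bound $\Lambda$ and $0<\varepsilon<1/2$.*

*(i) There are two-sample tests $\phi_n$, depending on neither $p$ nor $\Sigma$, with the following property. For each $1\le p<\infty$ there are $C,n_0$ such that the risk of $\phi_n$ at separation $Cr_p(n,s)$ is at most $\varepsilon$, for all $n\ge n_0$ and all allowed $\Sigma$.*

*(ii) For each $1\le p<\infty$ and each interior $g$ there are $c>0$ and $n_0$ such that every goodness-of-fit test has risk at least $1-\varepsilon$ at separation $cr_p(n,s)$, for all $n\ge n_0$ and all allowed $\Sigma$.*

A two-sample test gives a goodness-of-fit test by simulating the second sample. Hence $r_p(n,s)$ is the minimax separation in both problems.

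For $d<4$, the inverse term in [1] has $\log n$ in the denominator. This gives the same total order: for small $\delta>0$, either $ns^{\alpha+d/4}\ge n^\delta$ and the logarithms are comparable, or both inverse terms are $o(n^{-1/2})$. There is no analogue for $p=\infty$, since two isotropic Gaussians with arbitrarily close, distinct variances are at infinite $W_\infty$ distance.

Throughout, $n$ is large, constants may depend on $p$ and the fixed parameters, and
$$
\eta=n^{-2/(4\alpha+d)},\qquad\text{so that}\qquad \eta^{\alpha+1}=n^{-1/p_*}\le A_{n,p}.
$$
Since $W_1\le W_{3/2}$ and $r_1=r_{3/2}$, upper bounds need only be proved for $p>1$.

### 2.2 Deterministic transport bounds

#### 2.2.1 Density bounds and a dual norm

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Call $f\in\mathcal F_\alpha$ *centered* if its mean has norm at most $2$. The Hessian bounds keep the mode within a fixed distance of the mean, so a centered density satisfies
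$$
ce^{-C|x|^2}\le f(x)\le Ce^{-c|x|^2},\qquad |\nabla V(x)|\le C\langle x\rangle,\qquad x\cdot\nabla V(x)\ge c|x|^2-C. \tag{1}
$$
Consequently, on a cube of side $O(1/\langle x\rangle)$ about $x$, rescaled to unit size, both $f/f(x)$ and its reciprocal have bounded $C^\alpha$ norm. For integer $\alpha$ this means the $C^k$ norm.

In Section 2.2, $f$ and $g$ are centered, $1<p<\infty$, $p'=p/(p-1)$, and
$$
q=f-g,\qquad \rho=f+g,\qquad u=\log(f/g).
$$
Define
$$
N_p(f,g)=\sup\Big\{\int\varphi q:\ \varphi\in C_c^\infty,\ \|\nabla\varphi\|_{L^{p'}(\rho)}\le1\Big\}
=\min_{\operatorname{div}J=q}\|J/\rho\|_{L^p(\rho)} .
$$
The two expressions agree by the Hahn–Banach theorem. The second shows that $N_p\le2N_{p_1}$ for $p\le p_1$. By Jensen's inequality for the convex function $|J|^p\rho^{1-p}$, it also shows that a common convolution cannot increase $N_p$.

A curve solving the continuity equation has $W_p$-speed at most the $L^p$ norm of its velocity [2, Theorem 8.3.1]. The curve $g+tq$ has velocity $-J/(g+tq)$, and $g+tq\ge\min(t,1-t)\rho$. Integrating $\min(t,1-t)^{-1/p'}$ gives the familiar comparison (see [3, 4])
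$$
W_p(f,g)\le2p\,N_p(f,g). \tag{2}
$$

We also need the $L^{p'}$ form of the weighted Poincaré inequality in [1]. If $\varphi$ is a test function minus its Lebesgue average over a sufficiently large fixed ball, then
$$
\|\langle x\rangle\varphi\|_{L^{p'}(\rho)}\le C\|\nabla\varphi\|_{L^{p'}(\rho)}. \tag{3}
$$
Indeed, integrate the divergence of $|\varphi|^{p'}\langle x\rangle^{p'-2}x$ against $f$. By (1),
$$
c\int|\langle x\rangle\varphi|^{p'}f\le C\int\langle x\rangle^{-2}|\langle x\rangle\varphi|^{p'}f+p'\int|\langle x\rangle\varphi|^{p'-1}|\nabla\varphi|f .
$$
Outside a large ball the first term on the right is absorbed by the left side. Inside the ball the ordinary Poincaré inequality bounds it. Young's inequality handles the last term, and the same argument applies to $g$.

#### 2.2.2 Local polynomial coefficients

Cut each unit lattice cube, with center $z$, into dyadic cubes of side $2^{-i}$, where $2^{i-1}<\langle z\rangle\le2^i$. Call the resulting cubes *cells*. A cell $B$ has center $x_B$ and side $\ell_B\asymp1/\langle x_B\rangle$, and $\rho\asymp\rho_B:=\rho(x_B)$ on $B$. The letter $Q$ denotes a dyadic cube contained in a cell $B$, possibly $B$ itself. Its side is $h_Q$, and we put $\ell_Q=\ell_B$ and $\rho_Q=\rho_B$.

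We use Alpert's piecewise polynomial decomposition [5]. Let $E_Q$ be the space of functions supported on $Q$ that are polynomials of degree at most $k$ on each child of $Q$. If $Q$ is not a cell, require also orthogonality to the polynomials of degree at most $k$ on $Q$. These spaces have bounded dimension and form an orthogonal decomposition of $L^2(\mathbb R^d)$. Let $\Delta_Q$ be the projection onto $E_Q$, and set
$$
\tau_Q=\frac{\|\Delta_Qq\|_2}{\rho_Qh_Q^{\alpha+d/2}},\qquad t_Q=\min(1,\tau_Q),\qquad z_B=\ell_B^{-\alpha}\sup_B|u| .
$$

**Lemma 2.2.** *For $Q\subseteq B$ we have $\tau_Q\le C\min(\ell_B^{-\alpha},1+z_B)$. There is also a constant $z_0\ge1$ such that $z_B\ge z_0$ implies $t_B\ge c$.*

*Proof.* Put $U=\sup_B|u|$ and rescale $B$ to a unit cube. The rescaled $q$ has $C^\alpha$ norm at most $C\rho_B$. The top-order seminorm of the rescaled $u$ is $O(\ell_B^\alpha)$, so by interpolation its $C^\alpha$ norm is $O(U+\ell_B^\alpha)$. When $U\le1$, the identity $q=g(e^u-1)$ improves the bound for $q$ to $C\rho_B(U+\ell_B^\alpha)$. Taylor approximation on $Q$, or the sup bound if $Q=B$, proves the first claim.

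For the second claim, let $P$ be the Taylor polynomial of $u$ of degree $k$ at $x_B$. Then $|u-P|\le C\ell_B^\alpha=CU/z_B$ on $B$. For large $z_0$, equivalence of norms on polynomials gives $|u|\ge U/8$ on a fixed fraction of $B$. Since $q=\rho\tanh(u/2)$,
$$
\int_Bqu\ge c\rho_B|B|\,U\min(1,U),\qquad \int_B|q|\le C\rho_B|B|\min(1,U).
$$
For large $z_0$ the first bound therefore holds with $P$ in place of $u$. Dividing by $\|P\|_{L^2(B)}\le2U|B|^{1/2}$ gives $\|\Delta_Bq\|_2\ge c\rho_B|B|^{1/2}\min(1,U)$. Finally, $\min(1,U)\ge\ell_B^\alpha$. □

#### 2.2.3 A truncated transport bound

The coefficients $\tau_Q$ can be large in the tails. However, a large value forces a discrepancy slightly further inward, where there is much more mass. Define the function
$$
v(x)=\sum_{Q\ni x}h_Q^{\alpha+1}t_Q ,
$$
which does not depend on $p$.

**Proposition 2.3.** *For centered $f,g\in\mathcal F_\alpha$ and $1<p<\infty$, we have $N_p(f,g)\le C\|v\|_{L^p(\rho)}$.*

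*Proof.* Take $\varphi$ as in (3), with $\|\nabla\varphi\|_{L^{p'}(\rho)}\le1$. Then $H=|\nabla\varphi|+\langle x\rangle|\varphi|$ is bounded in $L^{p'}(\rho)$. Since $\|\Delta_Qq\|_\infty\le C\rho_Qh_Q^\alpha\tau_Q$,
$$
\Big|\int\varphi\,\Delta_Qq\Big|\le Ch_Q^{\alpha+1}\tau_Q\int_QH\rho .
$$
For a cell this uses $\ell_B\langle x\rangle\asymp1$. For other cubes it uses $\int\Delta_Qq=0$ and the $L^1$ Poincaré inequality on $Q$. Put $\mu_B=\rho_B\ell_B^{d+p(\alpha+1)}$. Hölder's inequality and Lemma 2.2 give, for any fixed $z_1\ge z_0$,
$$
N_p^p\le C(z_1)\int v^p\rho+C\sum_{z_B>z_1}\mu_Bz_B^p . \tag{4}
$$

Fix a large $T$. When $|x_B|$ exceeds a radius $R_T\ge T$, let $B'$ be the cell containing $x_B-Tx_B/|x_B|^2$. The following facts hold with constants independent of $T$.

- The sides $\ell_{B'}$ and $\ell_B$ are comparable, and at most $CT^d$ cells $B$ have the same image $B'$.
- By the last bound in (1), $\mu_B\le Ce^{-cT}\mu_{B'}$.
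- We have $z_B\le C_1T^\alpha(1+z_{B'})$.

For the third fact, the Taylor polynomial of $u$ at $x_{B'}$ is $O((1+z_{B'})\ell_B^\alpha)$ on $B'$. It is therefore $O(T^k(1+z_{B'})\ell_B^\alpha)$ on $B$, where its remainder is $O((T\ell_B)^\alpha)$.

By (1), $|u|\le C\langle x\rangle^2$. Thus $\sum_B\mu_Bz_B^p$ is finite, and we may choose $z_1\ge2C_1T^\alpha z_0$ so that $z_B\le z_1$ whenever $|x_B|\le R_T$. If $z_B>z_1$, then $z_{B'}\ge z_0$ and $z_B\le2C_1T^\alpha z_{B'}$. Hence
$$
\sum_{z_B>z_1}\mu_Bz_B^p\le CT^{d+p\alpha}e^{-cT}\sum_{z_B\ge z_0}\mu_Bz_B^p .
$$
Choose $T$ so that the prefactor is at most $1/2$. The left side is then at most $z_1^p\sum_{z_0\le z_B\le z_1}\mu_B$. On these cells $v\ge c\ell_B^{\alpha+1}$ by Lemma 2.2, so this is at most $C\int v^p\rho$. Insert the bound in (4). □

For $p\le2$ we use orthogonality between scales as well.

**Lemma 2.4.** *Let $e_B=\rho_B^{-1}\sum_{Q\subseteq B}h_Q^2\|\Delta_Qq\|_2^2$. Then $N_2^2\le C\sum_Be_B$, and $N_p^2\le C\sum_B\ell_B^de_B$ for $1<p<2$.*

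*Proof.* With $\varphi$ and $H$ as above, we claim that
$$
\sum_{Q\subseteq B}h_Q^{-2}\|\Delta_Q\varphi\|_2^2\le C\int_BH^2 .
$$
The term $Q=B$ is immediate. For the others, rescale $B$ to the unit cube and split the nonconstant part of the cosine series of $\varphi$ into blocks $\varphi_i$ with frequencies of order $2^i$. The projection onto all spaces $E_Q$ with $h_Q=2^{-j}$, $j\ge1$, annihilates functions that are affine on each such $Q$. Its value at $\varphi_i$ therefore has norm at most $C\min(1,4^{i-j})\|\varphi_i\|_2$. After multiplication by $2^j$, this is at most $C2^{-|i-j|}\|\nabla\varphi_i\|_2$. Young's convolution inequality proves the claim.

Cauchy–Schwarz and Hölder now give
$$
\Big|\int_B\varphi q\Big|\le Ce_B^{1/2}\rho(B)^{1/p-1/2}\|H\|_{L^{p'}(B,\rho)},
$$
so $N_p^p\le C\sum_B\rho(B)^{1-p/2}e_B^{p/2}$. For $p<2$ apply Hölder once more, using $\sum_B\rho(B)\ell_B^{-dp/(2-p)}\le C$. □

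### 2.3 The test without noise

**Proposition 2.5.** *There is a test based on $n$ draws from each of $f,g\in\mathcal F_\alpha$ with the following properties for large $n$. Its type-I error is at most $\varepsilon/2$. If it accepts with probability greater than $\varepsilon/2$, then $f,g$ are centered after a common translation, and*
$$
\|f-g\|_2\le C\eta^\alpha,\qquad N_p(f,g)\le C_pA_{n,p}\quad(1<p<\infty,\ n\ge n_0(p)).
$$

The rest of this subsection proves the proposition.

#### 2.3.1 Centering and weights

Estimate both means from a quarter of each sample. Reject if the estimates are more than one apart. Otherwise move the origin to the first estimate. Outside an event of probability $o(1)$, this step does not reject under the null, and both densities are centered whenever it does not reject.

A second quarter estimates $\rho$ by the inward extrapolation of [1, Section 4.3], here with steps of length one. Consider the $O(a^d)$ cells with $|x_B|\le D_0\sqrt a$, where $D_0$ is so large that the other cells have total mass $O(n^{-2})$. Let $\tilde f$ be the histogram of the first group on the cells. Call a count *reliable* if it is at least $a^2$. By Chernoff's inequality, with probability $1-o(1)$ all reliable counts used below are within a factor two of their means, and all those of mean at least $2a^2$ are reliable.

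Let $x$ be a cell center. If $|x|\le c_1\sqrt a$, put $\hat f(x)=\tilde f(x)$, where $c_1$ is small enough that these counts have mean at least $\sqrt n$. Otherwise put
$$
\hat f(x)=\frac{\tilde f(x-x/|x|)^2}{\tilde f(x-2x/|x|)}
$$
if both counts are reliable, and $\hat f(x)=0$ if not.

Second differences of $\log f$ at unit step are bounded, so $\hat f(x)>0$ implies $\hat f(x)\asymp f(x)$. If $\hat f(x)=0$, then $f\le Ca^{2+d/2}/n$ at one of the two inner points. By (1), $f(x)$ is smaller than that value by a factor $e^{-c\sqrt a}$, so
$$
f(x)\le\rho_0:=n^{-1}e^{-a^{1/4}}.
$$

Define $\hat g$ in the same way, and put $\hat\rho=\hat f(x_B)+\hat g(x_B)$ on $B$. *Retain* the cell if this value is at least $\rho_0$. Then $\hat\rho\asymp\rho$ on retained cells, and $\rho\le C\rho_0$ on the other cells considered. All cells that are not retained have total mass $O(n^{-1}a^{-K})$ for every fixed $K$. From now on we condition on these two stages and assume that they have succeeded.

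#### 2.3.2 Quadratic and quartic statistics

Let $\mathcal Q$ be the set of cubes with $h_Q\ge1/n$ that lie in retained cells. For $Q\in\mathcal Q$, write $\hat\rho_Q$ for the value of $\hat\rho$ on $Q$ and put
$$
\lambda_Q=n\hat\rho_Qh_Q^{d+2\alpha},\qquad \theta_Q^2=\frac{n\|\Delta_Qq\|_2^2}{\hat\rho_Q}\asymp\lambda_Q\tau_Q^2 .
$$
Define the *layers* $\mathcal L_i=\{Q\in\mathcal Q:2^i\le\lambda_Q<2^{i+1}\}$, $i\in\mathbb Z$. Passing to a child divides $\lambda_Q$ by more than two, so the cubes in a layer are disjoint.

From the remaining data of each group take four batches of independent Poisson$(n/10)$ sizes. The data suffice with probability $1-o(1)$, so we may treat the batches as independent Poisson processes. With $X$ and $Y$ running over the $j$th batches of the two groups, define $Z_Q^j\in E_Q$ by
$$
\langle Z_Q^j,\psi\rangle=\frac{10}{\sqrt{n\hat\rho_Q}}\Big(\sum_X\psi(X)-\sum_Y\psi(Y)\Big),\qquad\psi\in E_Q .
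$$
Its mean has norm $\theta_Q$. The covariance of the whole vector $(Z_Q^j)_{Q\in\mathcal Q}$ is at most $CI$. Indeed, $\hat\rho$ is constant on cells, so orthogonality gives
$$
\operatorname{Var}\sum_Q\langle Z_Q^j,\psi_Q\rangle=10\int\Big(\sum_Q\psi_Q\Big)^2\frac{\rho}{\hat\rho}\le C\sum_Q\|\psi_Q\|_2^2 .
$$

For nonnegative weights $w=(w_Q)_{Q\in\mathcal Q}$, with Euclidean norm $|w|$, put
$$
S_2(w)=\sum_Qw_Q\langle Z_Q^1,Z_Q^2\rangle,\qquad S_4(w)=\sum_Qw_Q\langle Z_Q^1,Z_Q^2\rangle\langle Z_Q^3,Z_Q^4\rangle .
$$
Their means are $\sum w_Q\theta_Q^2$ and $\sum w_Q\theta_Q^4$. The covariance bound gives $\operatorname{Var}S_2\le C\sum w_Q^2(1+\theta_Q^2)$. We use $S_4$ only for weights supported on one layer. Its summands are then independent, and $\operatorname{Var}S_4\le C\sum w_Q^2(1+\theta_Q^6)$. Thus either statistic, with mean $\mu$, satisfies
$$
\operatorname{Var}S\le C\big(|w|^2+|w|^{1/2}\mu^{3/2}\big). \tag{5}
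$$

A *rule of price* $\zeta\ge1$ rejects when $S(w)>K_0\zeta|w|$. The test rejects if any of the following rules does.

1. Use $S_2$ at price one with each of the weights $\ell_Q^d\mathbf 1\{h_Q\ge\eta\}$, $h_Q^2$ and $\ell_Q^dh_Q^2$.
2. List as $p_1,p_2,\dots$ the rationals greater than $2$, together with $p_*$ if $p_*>2$. For $p=p_j$, take the corresponding $\kappa$ and put $D=nA_{n,p}^p$. Use $S_2$ at price $j$ with weights $h_Q^\kappa\mathbf 1\{h_Q^\kappa/D\le\lambda_Q<1\}$.
3. For the same $p=p_j$ and every $i\ge0$, use both $S_2$ and $S_4$ at price $j(1+i)$ with weights $h_Q^\kappa\mathbf 1\{Q\in\mathcal L_i\}$.

The sum of $\zeta^{-2}$ over all rules is finite. By (5) and Chebyshev's inequality, the null rejection probability is $O(K_0^{-2})$. If some rule has mean greater than $2K_0\zeta|w|$, it rejects with probability $1-O(K_0^{-1/2})$. Choose $K_0$ so that both error terms are below $\varepsilon/4$.

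This proves the type-I bound. It also shows that if a pair is accepted with probability greater than $\varepsilon/2$, then for some successful outcome of the first two stages,
$$
\mathbb E\,S(w)\le2K_0\zeta|w|\quad\text{for every rule.} \tag{6}
$$
It remains to deduce the two bounds of Proposition 2.5 from (6).

#### 2.3.3 Counting cubes

**Lemma 2.6.** *For $p>2$ and $D=nA_{n,p}^p$,*
$$
\sum_{Q\in\mathcal Q:\ \lambda_Q<1}h_Q^{2\kappa}\min(1,Dh_Q^{-\kappa}\lambda_Q)\le CD^2,\qquad
\sum_{Q\in\mathcal L_i}h_Q^{2\kappa}\le C(1+i)^CD^2\quad(i\ge0).
$$

*Proof.* **The case $p<p_*$.** Here $2\kappa<d$ and $D=\eta^{\kappa-d/2}$, so
$$
Dh_Q^{-\kappa}\lambda_Q=\hat\rho_Q(h_Q/\eta)^{d+2\alpha-\kappa}.
$$
For $0<\beta\le1$ we have $\min(1,y)\le y^\beta$ and $\int\rho^\beta\le C_\beta$. Cubes of side $h$ therefore contribute at most
$$
C_\beta D^2(h/\eta)^{2\kappa-d+\beta(d+2\alpha-\kappa)}
$$
to the first sum. Take $\beta=1$ for $h\le\eta$ and a small fixed $\beta$ for $h>\eta$. Both dyadic series converge.

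In $\mathcal L_i$ with $i\ge0$, we have $h_Q\ge c(n\rho_Q)^{-1/(d+2\alpha)}\ge c\eta\rho_Q^{-1/(d+2\alpha)}$. By disjointness, the second sum is at most $C\eta^{2\kappa-d}\int\rho^{(d-2\kappa)/(d+2\alpha)}\le CD^2$.

**The case $p=p_*$.** Here $2\kappa=d$. There are $O(a)$ scales, and the retained volume is $O(a^{d/2})$. Thus $\sum_{\mathcal Q}h_Q^d\le Ca^{d/2+1}=CD^2$.

**The case $p>p_*$.** Here $2\kappa>d$ and $D^2=a^{d-1-\kappa}\bar a$. Cubes with $h_Q<n^{-1/(2d+4\alpha)}$ contribute $O(n^{-c})$ to either sum. If $2^i>n^{1/4}$, the second sum is at most $Ca^{d/2}\le C(1+i)^CD^2$.

Consider the other cubes of a given side $h$ in a given layer $\mathcal L_i$, $i\in\mathbb Z$. On them,
$$
\rho\asymp\frac{2^i}{nh^{d+2\alpha}}\le n^{-1/4}.
$$
They therefore lie where $|x|\asymp\sqrt a$, and $h\le Ca^{-1/2}$. In that annulus the radial derivative of $-\log\rho$ is at least $c\sqrt a$. The cubes thus meet each ray in length $O(a^{-1/2})$, and their number is at most $Ca^{d/2-1}h^{-d}$.

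Summation over $h$ bounds the second sum by $Ca^{d-1-\kappa}$. Summation over $i<0$ bounds the first by
$$
Ca^{d/2-1}\sum_{h\le Ca^{-1/2}}h^{2\kappa-d}\big(1+\log_+(Dh^{-\kappa})\big).
$$
Since $Dh^{-\kappa}=a^{(d-1)/2}\bar a^{1/2}(h\sqrt a)^{-\kappa}$, this is $O(a^{d-1-\kappa}\bar a)$. □

#### 2.3.4 Consequences of acceptance

**The $L^2$ bound.** The first weight in item 1 has $|w|^2\le C\eta^{-d}$, and $\hat\rho_Q\le C\ell_Q^d$. By (6), cubes of $\mathcal Q$ with $h_Q\ge\eta$ contribute at most $C\eta^{-d/2}/n=C\eta^{2\alpha}$ to $\|q\|_2^2$. By Lemma 2.2, smaller cubes contribute at most $C\eta^{2\alpha}\int\langle x\rangle^{2\alpha}\rho^2$. Cells that are not retained contribute $O(1/n)$.

**Orders $p\le2$ with $d\le4$.** Use Lemma 2.4. Cubes outside $\mathcal Q$ contribute $O(1/n)$ to its sums, since $\int_Bq^2\le C\rho_B\,\rho(B)$. Thus (6) gives $N_p^2\le C(1+|w|)/n$, with $w_Q=h_Q^2$ for $p=2$ and $w_Q=\ell_Q^dh_Q^2$ for $p<2$.

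The sum of $h_Q^4$ over the cubes of $\mathcal Q$ in a cell $B$ is $O(\ell_B^4)$ for $d\le3$ and $O(a\ell_B^4)$ for $d=4$. Also
$$
\sum_{B\text{ retained}}\ell_B^4\le C\int_{|x|\le C\sqrt a}\langle x\rangle^{d-4}\,dx,\qquad \sum_B\ell_B^{2d+4}\le C .
$$
For $p=2$, the orders of these bounds on $|w|^2$ are $1,\log a,a,a^3$ in dimensions one to four. For $p<2$ they are $1,1,1,a$. In each case $N_p\le CA_{n,p}$.

**Orders $p>2$.** First let $p=p_j$, and fix $2<\nu<\min(p,4)$. Put $R(x)=\sum_{Q\ni x}h_Q^{p(\alpha+1)}t_Q^\nu$. For $Q\ni x$,
$$
h_Q^{\alpha+1}t_Q\le\min\big(h_Q^{\alpha+1},\ R(x)^{1/\nu}h_Q^{-(\alpha+1)(p/\nu-1)}\big).
$$
Sum the two geometric series on either side of their crossing, as in Hedberg's argument [6]. This gives $v^p\le CR$. Cubes outside $\mathcal Q$ contribute $O(n^{-1}a^{-K})$ to $\int R\rho$, for every $K$. Therefore
$$
n\int v^p\rho\le CD+C\sum_{Q\in\mathcal Q}h_Q^\kappa\lambda_Qt_Q^\nu .
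$$
Since $t_Q\le1$ and $\lambda_Qt_Q^2\le C\theta_Q^2$,
$$
\lambda_Qt_Q^\nu\le C\min\big(\lambda_Q,\ \theta_Q^2,\ \lambda_Q^{1-\nu/2}(\theta_Q^2+\theta_Q^4)\big).
$$
We use the three bounds on three groups of cubes.

- Cubes with $\lambda_Q<\min(1,h_Q^\kappa/D)$ contribute $O(D)$ by the first bound and Lemma 2.6.
- Cubes with $h_Q^\kappa/D\le\lambda_Q<1$ contribute $O(D)$ by the second bound, (6) for item 2, and Lemma 2.6.
- The layer $\mathcal L_i$, $i\ge0$, contributes at most $C2^{-i(\nu/2-1)}(1+i)^CD$ by the third bound, (6) for item 3, and Lemma 2.6.

The last series converges, so $\|v\|_{L^p(\rho)}\le CA_{n,p}$ for every $p=p_j$.

On each of the intervals $(2,p_*)$ and $(\max(2,p_*),\infty)$, the function $\log A_{n,p}$ is affine in $1/p$. Hölder's inequality between two rational orders therefore extends the bound to every $p>2$. Proposition 2.3 gives $N_p\le CA_{n,p}$.

Finally, for $d>4$ and $p\le2$, compare with any order in $(2,p_*)$. This completes the proof of Proposition 2.5. □

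### 2.4 Passing from observed to latent laws

Write $P_tf=f*\gamma_{tI}$ and $\Psi_b=b^{-d}\Psi(\cdot/b)$. Let $\widehat K$ be a smooth radial function with values in $[0,1]$, supported in the unit ball and equal to one near zero. We combine two filters used in [1]:
$$
\chi_1(\xi)=(1-e^{-|\xi|^2/2})^{k+1},\qquad \chi_2(\xi)=1-\widehat K(\xi).
$$
For $l=1,2$, let $\Psi^l$ have Fourier transform $-i\xi\chi_l(\xi)/|\xi|^2$, and put $J_b^l=b\Psi^l_b*q$. Then
$$
q=\sum_{j=1}^{k+1}(-1)^{j+1}\binom{k+1}{j}P_{jb^2}q+\operatorname{div}J^1_b,\qquad q=K_b*q+\operatorname{div}J_b^2 . \tag{7}
$$

**Lemma 2.7.** *Let $f,g$ be centered and $1<p<\infty$. For a large constant $D_1$ and all small $h$, put $\Omega=\{|x|\le D_1\sqrt{\log(1/h)}\}$ and $\|J\|_{p,\Omega}^p=\int_\Omega|J/\rho|^p\rho$. If $h\le b\le\sqrt h$, then*
$$
|J_b^l|\le Cb^{\alpha+1}\langle x\rangle^\alpha\rho\quad\text{on }\Omega,\qquad l=1,2, \tag{8}
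$$
$$
N_p(f,g)\le C\big[h^{\alpha+1}+N_p(P_{b^2}f,P_{b^2}g)+\|J_b^1-J_h^2\|_{p,\Omega}\big], \tag{9}
$$
$$
N_p(f,g)\le C\big[h^{\alpha+1}+\|K_h*q\|_{p,\Omega}\big]. \tag{10}
$$

*Proof.* Each $\Psi^l$ differs from $-\frac12\int_0^1\nabla\gamma_{tI}\,dt$ by a Schwartz function, so all its absolute moments are finite. Its moments through order $k$ vanish, because its transform is $O(|\xi|^{2k+1})$ at zero.

For an increment $|z|\le1/\langle x\rangle$, the Taylor remainder of degree $k$ for $f$ at $x$ is at most $Cf(x)(\langle x\rangle|z|)^\alpha$. For larger $z$ it is at most $C(\langle x\rangle|z|)^N$, for any $N\ge k$. Hence
$$
|\Psi_b^l*f(x)|\le Cf(x)(b\langle x\rangle)^\alpha+C_N(b\langle x\rangle)^N .
$$
On $\Omega$ we have $f\ge ch^C$, so a large $N$ gives (8).

Take a normalized $\varphi$ as in (3). Multiply it by a smooth cutoff with bounded gradient, supported in $\Omega$ and equal to one at distance more than one from $\Omega^c$. The product $\psi$ and its gradient are bounded in $L^{p'}(\rho)$. By Hölder's inequality and (1), $|\int(\varphi-\psi)q|\le Ch^{\alpha+1}$ when $D_1$ is large.

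Now pair $\psi$ with (7), noting that $\|J_h^2\|_{p,\Omega}\le Ch^{\alpha+1}$ by (8). The second identity, at scale $h$, gives (10). For the first, convexity of $V$ gives $P_tf\le fe^{t|\nabla V|^2/2}$. Thus $P_{jb^2}\rho\le C\rho$ on $\Omega$, and
$$
\Big|\int\psi\,P_{jb^2}q\Big|\le CN_p(P_{jb^2}f,P_{jb^2}g)\le CN_p(P_{b^2}f,P_{b^2}g).
$$
This proves (9). □

*Proof of Theorem 2.1(i).* By [1, Lemma 6.2], all densities $f*\gamma_\Sigma$ with $f\in\mathcal F_\alpha$ and $\|\Sigma\|_{\rm op}\le\Lambda$ lie in a single class of the same form and the same smoothness. Let $\phi_n$ be the test of Proposition 2.5 for that class, applied to the observations.

Suppose that a pair is accepted with probability greater than $\varepsilon/2$. Convolution preserves means, so we may take $f,g$ centered. Replace $s$ by $\max(s,e\eta^2)$, which changes $r_p(n,s)$ by a bounded factor. Further convolution with $\gamma_{sI-\Sigma}$ gives
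$$
N_p(P_sf,P_sg)\le CA_{n,p},\qquad \|P_sq\|_2\le C\eta^\alpha .
$$
Put $X=s/\eta^2\ge e$ and $h^2=s/\log X$. Then $h\to0$ uniformly. Since $ns^{\alpha+d/4}=X^{\alpha+d/4}$, we have $h^{\alpha+1}\le Cr_p(n,s)$.

Suppose first that $s\le h$, and take $b=\sqrt s$. The multiplier that maps $q$ to $J_b^1-J_h^2$ has modulus $|\chi_1(b\xi)-\chi_2(h\xi)|/|\xi|$. This is at most $Cb$ for $|\xi|\le1/h$, and at most $Che^{-s|\xi|^2/2}$ for $|\xi|>1/h$. Everywhere it is at most $CbX^{1/2}e^{-s|\xi|^2/2}$. By Plancherel's theorem, $\Xi=b^{-\alpha-1}(J_b^1-J_h^2)$ satisfies
$$
\|\Xi\|_2\le CX^{(1-\alpha)/2}\le CX^{-1/2}.
$$
By (8) and Hölder's inequality,
$$
\|\Xi\|_{p,\Omega}^p\le C\int\langle x\rangle^{\alpha p}|\Xi|^{1/2}\rho^{1/2}\le C\|\Xi\|_2^{1/2}\le CX^{-1/4}.
$$
Since $b^2=h^2\log X$, the last term in (9) is $O(h^{\alpha+1})$.

If instead $s>h$, then $h>1/\log X\ge c/a$. Fourier inversion gives
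$$
\|K_h*q\|_\infty\le Ch^{-d/2}X^{1/2}\eta^\alpha\le Ch^{-d/2}\eta .
$$
As $\rho\ge ch^C$ on $\Omega$, the last term in (10) is $O(h^{-C}\eta)=o(h^{\alpha+1})$.

In both cases (2) yields $W_p(f,g)\le Cr_p(n,s)$. □

### 2.5 Lower bounds from mixtures

Translate the interior reference $g$ to have mean zero. It suffices to find a prior whose mixture of sample laws is within $\varepsilon/2$ of the null in total variation, and which gives mass at least $1-\varepsilon/2$ to separated members of $\mathcal F_\alpha$. We treat the two terms of $r_p$ separately. Noise cannot increase total variation, so the direct term can be proved without noise.

Our priors have the form $f_\omega=g+\sum_i\omega_iq_i\ge0$, where $\int q_i=0$. The $\omega_i\in\{0,\pm1\}$ are independent and symmetric, with $\mathbb P(\omega_i\ne0)=\pi_i$. Put $G_{ij}=n\int q_iq_j/g$, and let $\omega'$ be an independent copy of $\omega$. If $\|G\|_{\rm op}\le1/2$, then
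$$
1+\chi^2=\mathbb E\Big(1+\frac{\omega^TG\omega'}n\Big)^n\le\mathbb Ee^{\omega^TG\omega'}\le\mathbb E\exp\Big(\sum_{i,j}\omega_i^2\omega_j'^2G_{ij}^2\Big). \tag{11}
$$
For the last step, condition on the two supports and let $G'$ be the corresponding submatrix. Replacing the signs by standard Gaussians increases the expectation, to $\det(I-G'^TG')^{-1/2}\le\exp\|G'\|_{\rm HS}^2$.

Take a $C^{k+1}$ compactly supported orthonormal wavelet [7] and form its $d$-fold tensor power. Let $\psi_i$ be distinct $L^2$-normalized dyadic dilates and translates of this function, each supported inside a cell. They are orthonormal and have integral zero. Write $h_i$ for the scale of $\psi_i$, and $g_i$ for the value of $g$ at the center of its cell. For a fixed dyadic $c_0$ and each dyadic $h\le c_0\ell_B$, there are of order $(\ell_B/h)^d$ such functions of scale $h$ in $B$. For a small constant $\delta>0$, set
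$$
\bar\lambda_i=ng_ih_i^{d+2\alpha},\qquad q_i=\delta\sqrt{g_i\lambda_i/n}\,\psi_i,\qquad 0<\lambda_i\le\min(1,\bar\lambda_i).
$$

**Lemma 2.8.** *For any finite family of this kind and small $\delta$,*
$$
1+\chi^2\le\exp\Big(C\delta^4\sum_i\pi_i^2\lambda_i^2\Big).
$$
*Suppose further that $\lambda_i=\bar\lambda_i$, and that no point lies in more than $K$ of the supports with $\omega_i\ne0$. For $\delta$ small in terms of $K$, we then have $f_\omega\in\mathcal F_\alpha$ and, for $1\le p<\infty$,*
$$
W_p^p(f_\omega,g)\ge c_K\delta^pE,\qquad E=n^{-1}\sum_i\omega_i^2\lambda_ih_i^\kappa .
$$

*Proof.* We have $|q_i|\le C\delta h_i^\alpha g$, and supports of one scale have bounded overlap. Hence $g/2\le f_\omega\le2g$ for every $\omega$.

Write $G_{ij}=\delta^2\sqrt{\lambda_i\lambda_j}\,\Gamma_{ij}$. Orthonormality within each cell gives $0\preceq\Gamma\preceq CI$, so $\|G\|_{\rm op}\le C\delta^2$ and $\sum_j\Gamma_{ij}^2\le C$. In (11), integrate first over $\omega$ and then over $\omega'$, using $\mathbb Ee^{y\omega_i^2}\le e^{2\pi_iy}$ for $0\le y\le1$. At both steps the coefficients $y$ are $O(\delta^4)$. The result is at most
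$$
\exp\Big(4\delta^4\sum_{i,j}\pi_i\lambda_i\,\pi_j\lambda_j\,\Gamma_{ij}^2\Big)\le\exp\Big(C\delta^4\sum_i\pi_i^2\lambda_i^2\Big).
$$

Each $q_i/g$ has $C^\alpha$ norm $O(\delta)$ by rescaling. Under the overlap assumption, $\log(f_\omega/g)$ has $C^\alpha$ norm $O(K\delta)$, which the slack of $g$ absorbs.

For separation take $\varphi=\sum_i\omega_ih_i^{(\alpha+1)(p-1)+1+d/2}\psi_i$. Then $\int\varphi(f_\omega-g)=\delta E$. Bounding each summand by its Lipschitz constant gives
$$
|\varphi(x)-\varphi(y)|\le|x-y|\big(H(x)+H(y)\big),\qquad H=C\sum_i\omega_i^2h_i^{(\alpha+1)(p-1)}\mathbf 1_{\operatorname{supp}\psi_i}.
$$
Bounded overlap gives $\|H\|_{L^{p'}(f_\omega+g)}\le C_KE^{1-1/p}$. Integration against an optimal coupling yields $\delta E\le C_KE^{1-1/p}W_p$. □

#### 2.5.1 Orders above the transition

Let $p>\max(2,p_*)$. Choose one wavelet of scale $c_0\ell_B$ in each cell. On that cell, $\bar\lambda_i\asymp ng(x)\langle x\rangle^{-d-2\alpha}$. Keep the $N$ cells with $a^{-(d-1)/2}\le\bar\lambda_i\le1$ if $d\ge2$, and a single cell with $c\le\bar\lambda_i\le1$ if $d=1$. These cells lie where $|x|\asymp\sqrt a$, so $h_i\asymp a^{-1/2}$. Put $\lambda_i=\bar\lambda_i$.

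For $d=1$ take $\pi_1=1$. Then $E\ge cn^{-1}a^{-\kappa/2}=cA_{n,p}^p$.

For $d\ge2$, the logarithm of $g(x)\langle x\rangle^{-d-2\alpha}$ decreases along rays at a rate of order $\sqrt a$ in this annulus. The chosen cells therefore cover a shell of radial thickness at least $ca^{-1/2}\log a$, and
$$
N\ge ca^{d-1}\log a .
$$
Thus $\pi_i=1/(\lambda_i\sqrt N)\le1$, and $\sum\pi_i^2\lambda_i^2=1$. The variable $\sum\omega_i^2\lambda_i$ has mean $\sqrt N$ and variance at most $\sqrt N$. With probability $1-o(1)$,
$$
E\ge cn^{-1}a^{-\kappa/2}\sqrt N\ge cA_{n,p}^p .
$$
The supports are disjoint, so Lemma 2.8 gives the lower bound.

#### 2.5.2 The critical order

Let $d\ge4$ and $p=p_*$. Fix $1/(2\alpha+d)<\beta_1<\beta_2<2/(4\alpha+d)$. Use all wavelets with $n^{-\beta_2}\le h_i\le n^{-\beta_1}$ in cells with $|x_B|\le c_2\sqrt a$. Put
$$
D^2=\sum_ih_i^d\asymp a^{d/2+1},\qquad \lambda_i=\bar\lambda_i,\qquad \pi_i=\frac{h_i^{d/2}}{D\lambda_i}=\frac1{Dng_ih_i^{2\alpha+d/2}} .
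$$
The choice of $\beta_1$ gives $\lambda_i\le1$. For small $c_2$, the choice of $\beta_2$ gives $\pi_i\le n^{-c}$. Also $\sum\pi_i^2\lambda_i^2=1$. The variable $nE$ has mean $D$ and variance at most $D$, so $E\ge D/(2n)$ with probability $1-o(1)$.

There are at most $n^C$ dyadic cubes of the finest scale in the region, and each meets $O(a)$ supports. The probability that one of them meets more than $K$ supports with $\omega_i\ne0$ is at most $n^C(Can^{-c})^K$. This tends to zero for a large fixed $K$. Lemma 2.8 gives $W_p\ge cA_{n,p}$ with probability $1-o(1)$.

#### 2.5.3 The remaining direct cases

For $d>4$ and $p<p_*$, use all wavelets of one scale $h\asymp\eta$ in a cell adjacent to the origin, with $\pi_i=1$ and $\lambda_i=\bar\lambda_i\asymp\eta^{d/2}$. Then $\sum\lambda_i^2\le C$. Lemma 2.8 at order one gives $W_p\ge W_1\ge c\eta^{\alpha+1}$.

A translation of $g$ by $\delta/\sqrt n$ has that distance from $g$ in every $W_p$. Its $n$-sample relative entropy is at most $M\delta^2/2$. This gives the bound $n^{-1/2}$. For $p=2$ and $d=2,3$, the stated lower bounds are those of [1, Theorem 2.1].

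There remains $d=4$ with $p<2$. In a cell adjacent to the origin, use all scales $n^{-\beta}\le h_i\le c_0\ell_B$, where $0<\beta<1/(2k+4)$. Put $\pi_i=1$ and $\lambda_i=h_i^2/\sqrt a$. Then $\lambda_i\le\min(1,\bar\lambda_i)$ and $\sum\lambda_i^2\asymp1$. The perturbation is $f_\omega-g=c_nw$, with
$$
c_n\asymp\delta a^{1/4}n^{-1/2},\qquad w=a^{-1/2}\sum_i\omega_ih_i\psi_i .
$$
Its $C^{k+1}$ norm is $O(n^{\beta(k+2)-1/2})=o(1)$, so $f_\omega\in\mathcal F_\alpha$.

Let $\varphi=a^{-1/2}\sum_i\omega_ih_i^3\psi_i$. Then $\int\varphi w=a^{-1}\sum h_i^4\ge c$. Integrating each $\psi_i$ in its first coordinate writes $w=\operatorname{div}J$, with $J$ supported in the cell. At each point, both $J$ and $\nabla\varphi$ are $a^{-1/2}$ times a sum of $O(a)$ bounded terms with independent signs. Khintchine's and Markov's inequalities give $\|J\|_2+\|\nabla\varphi\|_4\le C_\varepsilon$ with probability at least $1-\varepsilon/2$.

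We now use Lipschitz truncation [8]. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla\varphi|$. On $\{\mathcal M\le t\}$ the function $\varphi$ is $Ct$-Lipschitz. Let $\tilde\varphi$ be a $Ct$-Lipschitz extension from that set. The two gradients agree almost everywhere on it, so the $L^4$ maximal inequality gives
$$
\|\nabla(\varphi-\tilde\varphi)\|_2^2\le C\int_{\mathcal M>t}\mathcal M^2\le Ct^{-2}\|\nabla\varphi\|_4^4 .
$$
Since $w=\operatorname{div}J$, a large fixed $t$ gives $\int\tilde\varphi w\ge c/2$. Hence $W_p\ge W_1\ge c'c_n$.

#### 2.5.4 The inverse term

We use an odd version of the Gaussian packets of [1, Section 2.5.3] and check separation in $W_1$. Choose coordinates with $\Sigma\succeq se_1e_1^T$. Reducing the noise can only make testing easier, so we may take $\Sigma=se_1e_1^T$. We may also assume $0<s\le s_0$ for a small constant $s_0$, since the inverse terms for $s_0\le s\le\Lambda$ are comparable.

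Put $Y=ns^{\alpha+d/4}$ and $T^2=2s^{-1}\log(2+Y)$, so that $T\sqrt s\ge1$. For a large constant $D_2$, let $z_i$ range over $D_2\sqrt s\,\mathbb Z^d\cap[-1,1]^d$. There are of order $s^{-d/2}$ such points. Take $\pi_i=1$ and
$$
q_i=\delta T^{-\alpha}\varphi_i,\qquad \varphi_i(x)=e^{-|x-z_i|^2/(2s)}\sin\big(T(x_1-z_{i,1})\big).
$$
For $j\le k+1$ we have $|D^j\varphi_i|\le CT^je^{-|x-z_i|^2/(4s)}$. The $C^\alpha$ norm of $1/g$ on a unit ball about $x$ is at most $Ce^{C|x|^2}$. For small $s_0$, the sum of the packet envelopes times this factor is bounded. The product rule and interpolation show that $f_\omega/g-1$ has $C^\alpha$ norm $O(\delta)$. Thus $f_\omega\in\mathcal F_\alpha$.

Gaussian integration gives $|\varphi_i*\gamma_\Sigma|\le e^{-sT^2/4}e^{-|x-z_i|^2/(4s)}$, while $g*\gamma_\Sigma\ge ce^{-C|x|^2}$. The matrix $G$ for the observed laws therefore satisfies
$$
|G_{ij}|\le\frac{C\delta^2ns^{\alpha+d/2}}{2+Y}\,e^{-c|z_i-z_j|^2/s},\qquad \|G\|_{\rm HS}\le\frac{C\delta^2Y}{2+Y}\le C\delta^2 .
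$$
By (11), the mixture is as close to the null as required.

The function $\varphi=T^{-1}\sum_i\omega_i\varphi_i$ is $C$-Lipschitz. The $L^2$ Gram matrix of the $\varphi_i$ has diagonal of order $s^{d/2}$. For large $D_2$, its off-diagonal absolute row sums are less than half the diagonal. Hence $\int\varphi(f_\omega-g)\ge c\delta T^{-\alpha-1}$, and $W_p\ge W_1\ge cT^{-\alpha-1}$. This proves Theorem 2.1(ii). □

### 2.6 Relation to earlier work

The closest result is [1], from which we take the model, the inward density estimates, the two filters and the inverse packets. Lee, Kim and Park [9] study $W_p$ testing without smoothness or noise, on compact spaces and, up to logarithms, under exponential tails. For bounded densities on the four-dimensional cube they identify the logarithmic factor in $W_1$ testing through a multiscale mixture. Section 2.5.3 gives its counterpart within the present class. Smooth alternatives on compact domains are treated by Deo and Randrianarisoa [10] for Wasserstein distances, and by Tang and Yang [11] for adversarial losses.

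Three-point priors and statistics of degree above two are standard in Ingster's theory of $L^p$ testing [12]. Wavelet bounds for $W_p$ between densities bounded below appear in Niles-Weed and Berthet [13]. Lipschitz truncation has been used for transport lower bounds in random matching [14].

A tail transition at $p=2$ is known for the empirical measure of a one-dimensional Gaussian: Bobkov and Ledoux [15] show that $\mathbb EW_p^p\asymp n^{-1}(\log n)^{-p/2}$ for $p>2$. In testing, smoothness changes the power of the logarithm. For $d\ge2$, the iterated logarithm in $A_{n,p}$ counts the density levels in the shell of Section 2.5.1, each of which carries a mixture of different sparsity.

## 3 Two-sample testing with unequal sizes and covariances

In most regimes, adding noise and discarding observations reduces this problem to Section 2. In the remaining regime that reduction loses a logarithmic factor. We recover it by testing a short range of intermediate frequencies with both full samples.

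### 3.1 Experiment and separation

We observe independent samples of sizes $n_1,n_2$ from $f*\gamma_{\Sigma_1}$ and $g*\gamma_{\Sigma_2}$, with $f,g\in\mathcal F_\alpha$ unknown. The covariances are known, and $s_i=\|\Sigma_i\|_{\rm op}\le\Lambda$. Tests may now depend on $p$.

**Theorem 3.1.** *Fix $1\le p<\infty$ and $0<\varepsilon<1/2$, and put $r_*=\max_ir_p(n_i,s_i)$. There are $c,C>0$ and $n_0$ such that, whenever $\min(n_1,n_2)\ge n_0$, the minimax risk is at least $1-\varepsilon$ at separation $cr_*$ and at most $\varepsilon$ at separation $Cr_*$. The constants do not depend on the sample sizes or the covariances.*

For the lower bound, fix one latent law at an interior Gaussian and apply Theorem 2.1(ii) to the group that attains $r_*$. For the upper bound, take $p>1$ and $n=n_1\le n_2$. Add independent noise so that $\Sigma_i=s_iI$, and write $s=s_2$.

### 3.2 Reduction to a narrow range of noise

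Completing both samples to covariance $\max(s_1,s)I$ and applying Theorem 2.1 gives separation $Cr_p(n,\max(s_1,s))$. This suffices if $s\le\max(s_1,\eta^2)$, so assume otherwise.

We may also assume that $\log n_2\le K_1a$ for a large constant $K_1$. To see this, suppose the contrary and put
$$
t=\max(\eta^2,\ K_1sa/\log n_2)<s.
$$
Minimum-distance fitting [1, Section 3.3] gives $\tilde g\in\mathcal F_\alpha$ such that $W_1(P_s\tilde g,P_sg)\le n_2^{-\beta}$ with probability $1-o(1)$, where $\beta>0$ depends only on $d$. The Fourier transform of $\tilde g-g$ is then bounded by
$$
\min\big(2,\ n_2^{-\beta}|\xi|e^{s|\xi|^2/2}\big)\le2n^{-\beta K_1/2}(1+|\xi|)e^{t|\xi|^2/4},
$$
because $\min(2,y)\le2y^{t/(2s)}$. For large $K_1$, Plancherel's theorem gives $\|P_t(\tilde g-g)\|_2\le n^{-4}$. The Gaussian tails then give $\|P_t(\tilde g-g)\|_1\le n^{-3}$.

Thus $n^2$ simulated draws from $P_t\tilde g$ are within $o(1)$, in total variation, of a sample from $P_tg$. Since $n^2t^{\alpha+d/4}\ge n$, we have $r_p(n^2,t)\le Cr_*$. We may therefore replace $(n_2,s_2)$ by $(n^2,t)$.

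Next put
$$
\sigma=2\alpha+d/2,\qquad \eta_i=n_i^{-1/\sigma},\qquad a_i=\log(2+n_is_i^{\sigma/2}),\qquad h=L_0r_*^{1/(\alpha+1)},
$$
where $L_0\ge1$. Then $h\ge\eta\ge\eta_i$ and $s_i\le L_0^{-2}h^2a_i$. It follows that $a_i\le\log(2+(h/\eta_i)^\sigma a_i^{\sigma/2})$, and so $a_i\le C\log(2+h/\eta_i)$ with $C$ independent of $L_0$. Fix $L_0$ so large that $e^{2s_i/h^2}\le3h/\eta_i$. The effective sample size $n_*=\min_in_ie^{-2s_i/h^2}$ then satisfies
$$
n_*h^\sigma\ge\frac{h}{3\eta}. \tag{12}
$$

Completion already gives separation $O(r_*)$ if $s\le\max(s_1,h^2)$. It also does so if $ns^{\sigma/2}\ge n^\delta$ for a fixed $\delta>0$, since the inverse logarithms for $n$ and $n_2$ are then comparable. In the remaining case,
$$
A_{n,p}\le h^{\alpha+1}<s^{(\alpha+1)/2}\le n^{-(1-\delta)/p_*}.
$$
For small $\delta$ this forces $d\ge4$ and $p\le p_*$. Moreover $s_1<s\le Ch^2a$, and $h$ lies between two negative powers of $n$.

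### 3.3 The intermediate frequencies

Let $b_j=2^jh$, and let $j_*=O(\log a)$ be the first index with $b_{j_*}^2\ge2s$. Then $b_{j_*}\le\sqrt h$. In the notation of Section 2.4, write
$$
J^1_{b_{j_*}}-J_h^2=\sum_{j=0}^{j_*}\Xi_j,\qquad
\Xi_j=J^2_{b_{j+1}}-J^2_{b_j}\quad(j<j_*),\qquad \Xi_{j_*}=J^1_{b_{j_*}}-J^2_{b_{j_*}}.
$$
Apply the test of Section 2, with $\varepsilon/2$ in place of $\varepsilon$, to $\lfloor n/2\rfloor$ observations from each group, completed to covariance $sI$. Any pair that it accepts with probability greater than $\varepsilon/4$ satisfies $N_p(P_sf,P_sg)\le CA_{n,p}$. By (9), it remains to add a test whose acceptance ensures
$$
\sum_j\|\Xi_j\|_{p,\Omega}\le Ch^{\alpha+1}. \tag{13}
$$

Put $\Omega_j=\{|x|\le D_3\sqrt{1+j}\}\subset\Omega$, with $D_3$ large. On these balls $\rho\ge a^{-C}$ and $s\langle x\rangle^2=o(1)$. The origin and weights from the first test therefore satisfy $\hat\rho\asymp P_s\rho\asymp\rho$ there.

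We have $\Xi_j=b_j\Phi_{b_j}*q$ for one of two Schwartz kernels $\Phi$. For $j<j_*$, its transform is supported in the unit ball. For $j=j_*$, its transform and all derivatives decay like a polynomial times $e^{-|\xi|^2/2}$. In both cases the kernel $\Phi^{(i)}$ with transform $\widehat\Phi(\xi)e^{s_i|\xi|^2/(2b_j^2)}$ has Schwartz seminorms $O(e^{s_i/h^2})$.

Average $b_j\Phi^{(i)}_{b_j}(x-Y)$ over observations $Y$ from group $i$, and subtract the two averages. This estimates $\Xi_j(x)$ without bias. The unused data provide two independent estimates of this kind, each using of order $n_i$ observations from group $i$.

For $x\in\Omega_j$ and every $y$,
$$
P_{s_i}\rho(y)\le C\rho(x)\big(1+|x-y|/b_j\big).
$$
For $|x-y|\le\sqrt{b_j}$ this follows from local comparability. At larger distances the left side is bounded and the right side tends to infinity. The covariance kernel of one estimate, divided by $\sqrt{\hat\rho(x)\hat\rho(x')}$, is thus bounded by
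$$
Cn_*^{-1}b_j^{2-d}\big(1+|x-x'|/b_j\big)^{-d-1}
$$
before centering. Centering decreases the operator, so the covariance in $L^2(\Omega_j,dx/\hat\rho)$ has Hilbert–Schmidt norm at most $C\Theta_j$, where
$$
\Theta_j=n_*^{-1}b_j^{2-d/2}(1+j)^{d/4}.
$$

The inner product of the two estimates has mean $\mu_j=\int_{\Omega_j}|\Xi_j|^2/\hat\rho$ and variance at most $C(\Theta_j^2+\Theta_j\mu_j)$. Reject if it exceeds $K_2(1+j)\Theta_j$ for some $j$. For large $K_2$, Chebyshev's inequality bounds the added type-I error by $\varepsilon/4$. As in (6), a pair accepted with probability greater than $\varepsilon/2$ satisfies $\mu_j\le2K_2(1+j)\Theta_j$ for all $j$, for some successful choice of origin and weights.

Let $\bar p=\max(p,2)\le p_*$. By (8), the bound on $\mu_j$, and (12),
$$
\int_{\Omega_j}|\Xi_j/\rho|^{\bar p}\rho\le C(1+j)^C\,\frac{b_j^{(\alpha+1)(\bar p-p_*)}}{n_*}
\le Ch^{(\alpha+1)\bar p}\,(1+j)^C\,2^{-j(\alpha+1)(p_*-\bar p)}\,\frac\eta h .
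$$
For large $D_3$, (8) and (1) bound the integral over $\Omega\setminus\Omega_j$ by $Ch^{(\alpha+1)\bar p}2^{-j}$.

Take $\bar p$th roots and sum over $j$. If $\bar p<p_*$, the series converges geometrically. If $\bar p=p_*$, the definition of $A_{n,p}$ gives $\eta/h\le a^{-c}$, which absorbs every power of $j_*=O(\log a)$. In both cases (13) follows by Hölder's inequality. Then (9) and (2) give $W_p(f,g)\le Cr_*$, which proves Theorem 3.1. □
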